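# Lyndon Interpolants of Single-Exponential Size from Cut-Free Proofs in Context-Free Grammar Logics with Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyon proved that every context-free grammar logic with converse has the effective Lyndon interpolation property, by extracting interpolants from cut-free refined labelled (equivalently, nested) sequent proofs. We determine how large such interpolants must be. On certain proofs, the original procedure returns formulae whose size is a tower of exponentials of linear height. We give a procedure that turns any tree-shaped cut-free proof with $N$ inferences into a Lyndon interpolant of size at most $3N\cdot 8^N$, without sharing of subformulae. The bound is independent of the grammar and allows seriality axioms. The interpolant uses only modalities that the grammar derives from both sides of the implication. For every logic in the class, the exponent is optimal up to a constant factor.

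The length of a cut-free proof cannot be replaced by the two obvious alternative measures. For one finite grammar, the size of interpolants is non-elementary in the length of Hilbert proofs. For another, it has no computable bound in terms of the size of the implication.

## 1 Introduction

In 1960, Maehara showed how to read an interpolant off a cut-free sequent proof [Mae60]. In classical propositional logic each inference contributes at most one connective, so the interpolant is linear in the length of the proof. For logics with converse modalities, cut-free proofs are usually built from nested or labelled sequents, which carry a whole tree of worlds. Maehara's method was extended to such systems by Fitting and Kuznets [FK15, Kuz16], and in a purely syntactic form by Lyon, Tiu, Goré, and Clouston [LTGC20].

Context-free grammar logics with converse [DN05, TIG12] form a broad class to which these ideas apply. They include tense logics, many standard modal logics, and description logics with inverse roles and complex role inclusions. Their Craig interpolation property follows from Marx's model-theoretic work on Horn frame conditions [Mar99]. The main interpolation theorem of Lyon's thesis [Lyo21, Sect. 6.2] states that a *Lyndon* interpolant can be *computed* from any proof in the refined labelled calculus $\mathsf{Km}(S)\mathsf{L}$. The method has since been adapted to the description logic $\mathcal{RIQ}$ [LK24]. Most recently, Lyon added seriality axioms and showed that, for bridge-free grammars, the interpolant can also be confined to the shared modalities [Lyo26].

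These procedures keep intermediate interpolants in a conjunctive or disjunctive normal form, and each change of normal form may cost an exponential. To the best of our knowledge, no elementary bound on the size of interpolants in terms of the length of proofs was known for the class. Exponential bounds on the number of subformulae, in terms of the size of the implication, are known for several decidable description logics [CFS13]. They are also known, and tight, for $\mathsf K$, $\mathsf{K4}$, $\mathsf{S4}$, and $\mathsf{S5}$, among others [BCI25, CKW26]. We will see that no bound of that kind exists for context-free grammars in general.

Our contributions are as follows. Let $\mathrm{tow}(0):=0$ and $\mathrm{tow}(n+1):=2^{\mathrm{tow}(n)}$.

First, we show that the blow-up does occur: the procedure of [Lyo21] returns formulae of size at least $\mathrm{tow}(n)$ on certain proofs with $O(n)$ inferences (Prop. 1).

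Second, we extract a Lyndon interpolant of size at most $3N\cdot 8^N$ from every tree-shaped cut-free proof with $N$ inferences (Thm. 1). This is our main result. It holds for all context-free grammars and all seriality axioms, and it restricts the modalities of the interpolant. It therefore yields the interpolation properties of both [Lyo21] and [Lyo26] at single-exponential cost.

Third, we show that size $2^{\Omega(N)}$ is unavoidable in each logic of the class (Thm. 2).

Last, we exhibit a finite grammar for which Hilbert proofs with $O(n)$ lines can require interpolants of size $\mathrm{tow}(n-2)$ (Thm. 3). We exhibit another for which no computable function of the size of the implication bounds the size of interpolants (Thm. 4).

### 1.1 Outline

Sect. 2 introduces the logics and their calculi. Sect. 3 analyzes the existing procedure and motivates the new one, which is defined and verified in Sect. 4. Sect. 5 contains the lower bounds, and Sect. 6 concludes.

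## 2 Preliminaries for Grammar Logics

### 2.1 Logical Preliminaries

An alphabet $\Sigma\neq\emptyset$ consists of *forward* characters $a,b,\dots$ and their converses $\bar a,\bar b,\dots$, with $\bar{\bar x}=x$. The converse of a string $\sigma=x_1\cdots x_n$ is $\bar\sigma:=\bar x_n\cdots\bar x_1$, and $\varepsilon$ is the empty string.

**Definition 1 (Language).** Formulae are generated by
$$\phi::=p\mid\neg p\mid\top\mid\bot\mid\phi\lor\phi\mid\phi\land\phi\mid\langle x\rangle\phi\mid[x]\phi\qquad(x\in\Sigma).$$
Negation is extended to all formulae by duality, and $\to$ and $\leftrightarrow$ are abbreviations. We write $[\sigma]$ for $[x_1]\cdots[x_n]$, and $\mathrm{Lit}(\phi)$ for the set of literals of $\phi$. The *size* $|\phi|$ is the number of nodes of the syntax tree of $\phi$, a literal being one node. The number of distinct subformulae is $\mathrm{sub}(\phi)\le|\phi|$.

As in [Lyo26], the constants are primitive. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

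**Definition 2 (The Logics).** A *CFCST system* (context-free, closed, semi-Thue system) is a set $S$ of productions $x\longrightarrow\sigma$ such that $x\longrightarrow\sigma\in S$ iff $\bar x\longrightarrow\bar\sigma\in S$. The language $L_S(x)$ consists of all strings derivable from $x$ in zero or more steps.

Let $D\subseteq\Sigma$. An *$(S,D)$-model* is a Kripke model $(W,(R_x)_{x\in\Sigma},V)$ in which

- $R_{\bar x}$ is the converse of $R_x$;
- $R_\sigma\subseteq R_x$ for all $x\longrightarrow\sigma\in S$, where $R_\sigma$ is the composite relation and $R_\varepsilon$ is the identity;
- $R_x$ is serial for all $x\in D$.

The logic $\mathsf{Km}(S,D)$ consists of the formulae that are *valid*, that is, true at all worlds of all $(S,D)$-models. We put $\mathsf{Km}(S):=\mathsf{Km}(S,\emptyset)$.

By induction on derivations, every $(S,D)$-model satisfies
$$R_\sigma\subseteq R_x\quad\text{for all }\sigma\in L_S(x).\tag{1}$$

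Let $\mathrm{Ch}(\phi)$ be the set of characters that occur in a string of $L_S(x)$ for some $x$ indexing a modality of $\phi$. It includes these indices themselves.

**Definition 3 (Interpolants).** A *Craig interpolant* of $\phi\to\psi$ is a formula $\chi$ such that $\phi\to\chi$ and $\chi\to\psi$ are valid and each variable of $\chi$ occurs in both $\phi$ and $\psi$. It is a *Lyndon interpolant* iff $\mathrm{Lit}(\chi)\subseteq\mathrm{Lit}(\phi)\cap\mathrm{Lit}(\psi)$. It *respects characters* iff the index of each of its modalities lies in $\mathrm{Ch}(\phi)\cap\mathrm{Ch}(\psi)$.

The system $S$ is *bridge-free* iff $\sigma\in\{x,\bar x\}^*$ for each $x\longrightarrow\sigma\in S$. In that case, an interpolant that respects characters uses only indices occurring, up to converse, in both $\phi$ and $\psi$. This is what *strong* Lyndon interpolation adds to Lyndon interpolation [Lyo26].

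### 2.2 Refined Labelled Calculi

We use the calculus $\mathsf{Km}(S)\mathsf L$ of [Lyo21], extended with seriality rules as in [Lyo26]. For convenience, we negate every labelled formula and move it to the antecedent. A sequent is then a multiset $\mathcal R,\Gamma$ of relational atoms $R_xwu$ and labelled formulae $w:\alpha$. We omit the arrow and the empty consequent.

An atom $R_xwu$ permits a step from $w$ to $u$ reading $x$, and a step from $u$ to $w$ reading $\bar x$. A *path* is a finite, possibly empty, sequence of consecutive steps.

**Definition 4 (The Calculus $\mathsf{Km}(S,D)\mathsf L$).** The initial sequents are those containing some $w:\bot$ or some pair $w:p,\ w:\neg p$. The other rules are:
$$
\frac{\mathcal R,\Gamma,w:\alpha,w:\beta}{\mathcal R,\Gamma,w:\alpha\land\beta}\,(\land)\qquad
\frac{\mathcal R,\Gamma,w:\alpha\qquad\mathcal R,\Gamma,w:\beta}{\mathcal R,\Gamma,w:\alpha\lor\beta}\,(\lor)
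$$
$$
\frac{\mathcal R,R_xwu,\Gamma,u:\alpha}{\mathcal R,\Gamma,w:\langle x\rangle\alpha}\,(\langle x\rangle)\qquad
\frac{\mathcal R,\Gamma,w:[x]\alpha,u:\alpha}{\mathcal R,\Gamma,w:[x]\alpha}\,(Pr_x)\qquad
\frac{\mathcal R,R_xwu,\Gamma}{\mathcal R,\Gamma}\,(d_x)
$$
In $(\langle x\rangle)$ and $(d_x)$ the label $u$ is fresh, and the inference *introduces* $u$. The rule $(d_x)$ requires that $x\in D$ and that $w$ occurs in the conclusion. Each application of the propagation rule $(Pr_x)$ comes with a path from $w$ to $u$ that reads a string in $L_S(x)$.

A *proof of $\phi\to\psi$* is a tree of inferences with end sequent $r:\phi,\ r:\neg\psi$. Its *length* is the number of its inferences, initial sequents included. The sizes of formulae and the lengths of paths do not contribute to the length. An implication is valid iff it has a proof [Lyo21, Lyo26].

## 3 Extraction Part I: Analysis

Each formula occurrence in a proof of $\phi\to\psi$ descends from $r:\phi$ or from $r:\neg\psi$. We call it *left* or *right* accordingly. A non-initial inference with a principal formula is left or right according to that formula.

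The interpolation calculus $\mathsf{Km}(S)\mathsf{LI}$ of [Lyo21, Sect. 6.2] assigns to each sequent a set $\mathcal I$ of flat sequents, which can be read as a conjunction of disjunctions of labelled formulae. Under this reading, union is conjunction, the orthogonal $(\mathcal I)^\bot$ is negation, and $[x]\mathcal I^w_u$ means $\forall u\,(R_xwu\to\mathcal I)$. Hence the procedure acts as follows, up to equivalence in all models.

- An initial sequent closed by a left $w:p$ and a right $w:\neg p$ yields $w:p$.
- A left $(\lor)$ takes the disjunction of the two interpolants, and a right $(\lor)$ takes their conjunction.
- A left $(\langle x\rangle)$ prefixes $\exists u\in R_x(w)$, and a right $(\langle x\rangle)$ prefixes $\forall u\in R_x(w)$.
- The rules $(\land)$ and $(Pr_x)$ change nothing.

The output is thus a modal translation of a short first-order formula. Its modalities are indexed by characters of relational atoms in the proof. Such translations can be very large.

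**Proposition 1.** *Let $\Sigma$ contain two forward characters. There are proofs of length $O(n)$ in $\mathsf{Km}(\emptyset)\mathsf L$ from which $\mathsf{Km}(\emptyset)\mathsf{LI}$ computes an interpolant $\chi$ with $\mathrm{sub}(\chi)\ge\mathrm{tow}(n)$.*

*Proof.* With $i$ ranging over $\{1,2,3,4\}$, put
$$\phi:=\langle b\rangle\langle a\rangle^n\bigvee_ip_i\ \land\ [a]^{n+1}\bigwedge_ip_i,\qquad
\neg\psi:=\langle a\rangle^{n+1}\bigwedge_i\neg p_i\ \land\ [b][a]^n\bigwedge_i(\neg p_i\lor\neg p_i).$$
Working upwards, split the two outer conjunctions and introduce labels $s_0,t_0,\dots,s_n,t_n$ in this order. The $s_k$ come from the right diamonds and the $t_k$ from the left diamonds. Propagate the boxes to $s_n$ and $t_n$, and split the remaining conjunctions. Then split the left disjunction at $t_n$. On the $i$-th branch, split $t_n:\neg p_i\lor\neg p_i$, and close one premise with $p_i$ at $t_n$ and the other with $p_i$ at $s_n$.

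This proof has length $O(n)$. In every model, $\chi$ holds at $r$ iff
$$\forall s\in R_a(r)\ \exists t\in R_b(r)\ \beta_n(s,t),\tag{2}$$
where $\beta_0(s,t):=\bigvee_i(p_i(s)\land p_i(t))$ and $\beta_{k+1}(s,t):=\forall s'\in R_a(s)\,\exists t'\in R_a(t)\,\beta_k(s',t')$.

Let $H_0$ consist of four worlds, with $p_i$ true only at the $i$-th. Let $H_{k+1}$ contain one new world for each subset of $H_k$ of size $|H_k|/2$, having that subset as its set of $a$-successors. By induction, $\beta_k$ is equality on $H_k$. The cardinalities are $4,6,20,\dots$. They are even and satisfy $|H_{k+1}|\ge2^{|H_k|/2}$, whence $|H_k|\ge4\,\mathrm{tow}(k)$.

Add a world $r$ with an $a$-edge and a $b$-edge to each member of $H_n$. Then (2) holds, and it fails once any $b$-edge is deleted. For each subformula $\langle b\rangle\alpha$ of $\chi$ that is true at $r$, and each subformula $[b]\alpha$ that is false at $r$, mark one witnessing $b$-edge. Since $\chi$ has only the indices $a$ and $b$, deleting an unmarked $b$-edge changes the truth value of no subformula. So all $|H_n|$ such edges are marked. ∎

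We must therefore give up following the proof inference by inference. Instead, we build the interpolant along the tree of all labels in the proof. At each label, the interpolant guesses which left formulae hold there, as in constructions based on types (see [BCI25]).

The difficulty lies with left propagation inferences. Such an inference relates guesses made at distant labels, and its path may depend on the existence of side branches. We treat it as an *obligation*, which is handed down the tree until it is met. The underlying decomposition is that of a tree-shaped query along its branches, known as rolling up [HT00].

Allowing every distribution of obligations at every label would be too expensive. The key observation is that, because the proof is a tree, a subtree of labels can distinguish only linearly many obligations (Lem. 2). We combine this with the distinction between heavy and light children [ST83].

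## 4 Extraction Part II: The Interpolant

Fix $S$, $D$, and a proof $\Pi$ of $\phi\to\psi$ of length $N$. After renaming, distinct inferences introduce distinct labels.

### 4.1 Labels and Obligations

The labels of $\Pi$ form a tree with root $r$. If $s$ is introduced together with $R_xts$, then $t$ is the parent of $s$ and $c(s):=x$. We call $s$ *left-made*, *right-made*, or *serial* according to whether it is introduced by a left $(\langle x\rangle)$, a right $(\langle x\rangle)$, or $(d_x)$. In the first two cases, the principal formula $\langle c(s)\rangle\alpha$ is the *trigger* of $s$. If $s$ is left-made, then $\alpha$ is its *seed*. The seed of $r$ is $\phi$, and the other labels have no seed.

Let $T^L$ be the set of labels that carry a left formula somewhere in $\Pi$ or lie on the path of a left propagation inference. Define $T^R$ in the same way for the right. Sorting labels by the side that uses them, in order to control modalities, is an idea of [Lyo26].

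**Lemma 1.** *The sets $T^L$ and $T^R$ contain $r$ and are closed under parents. For $s\ne r$, if $s\in T^L$ then $c(s)\in\mathrm{Ch}(\phi)$, and if $s\in T^R$ then $c(s)\in\mathrm{Ch}(\psi)$.*

*Proof.* Both sets contain $r$. Let $s\in T^L\setminus\{r\}$ have parent $t$, and let $Z$ consist of $s$ and its descendants. Some left inference has an auxiliary formula labelled in $Z$ or a path meeting $Z$. Choose one with no such inference below it. Its principal formula is labelled outside $Z$, since otherwise a lower left inference would have placed it there.

So the inference either introduces $s$, or is a propagation whose path steps from $t$ to $s$ and thereby reads $c(s)$. In both cases $t\in T^L$. In both cases also $c(s)\in\mathrm{Ch}(\phi)$, as left formulae are subformulae of $\phi$. The argument for $T^R$ is the same. ∎

Unless stated otherwise, children and leaves are now taken in the tree $T^L$. For $t\in T^L$, let $T_t$ be the subtree of $T^L$ with root $t$. Let $F(t)$ be the set of all $\alpha$ such that $t:\alpha$ occurs in $\Pi$ as a left formula.

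**Definition 5 (Type).** A *$t$-type* is a set $\lambda\subseteq F(t)$ such that:

- $\lambda$ contains the seed of $t$, if there is one;
- $\lambda$ contains neither $\bot$ nor two complementary literals;
- for $\alpha,\beta\in F(t)$, if $\alpha\land\beta\in\lambda$ then $\alpha,\beta\in\lambda$, and if $\alpha\lor\beta\in\lambda$ then $\alpha\in\lambda$ or $\beta\in\lambda$.

**Definition 6 (Obligation, Trace, Weight).** Let $P$ be the set of left propagation inferences of $\Pi$, which we call *obligations*. For $i\in P$, let $w_i:[x_i]\alpha_i$ and $u_i:\alpha_i$ be its principal and auxiliary formulae. Let $U_i$ be the set of labels of its conclusion that lie in $T^L$. Put $P_t:=\{i\in P\mid t\in U_i\}$.

- A set $\lambda\subseteq F(t)$ *meets $i$ at $t$* iff either $t=w_i$ and $[x_i]\alpha_i\notin\lambda$, or $t=u_i$ and $\alpha_i\in\lambda$.
- The *trace* of $i\in P_t$ at $t$ is the triple $(U_i\cap T_t,\ w_i:[x_i]\alpha_i,\ u_i:\alpha_i)$, where the second or third entry is left blank if its label is outside $T_t$.
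- A set $K\subseteq P_t$ is *$t$-closed* iff, with each member, it contains all members of $P_t$ with the same trace at $t$.
- The *weight* of $t$ is
$$\mathrm{wt}(t):=|T_t|+\sum_{s\in T_t}|F(s)|+|\{i\in P\mid w_i\in T_t\}|+|\{i\in P\mid u_i\in T_t\}|.$$

Note that $U_i$ is closed under parents and contains the path of $i$. In particular $P_r=P$.

**Lemma 2.** *(i) $\mathrm{wt}(r)\le3N$. (ii) For $s\in T^L\setminus\{r\}$, there are at most $2^{\mathrm{wt}(s)}$ $s$-closed sets.*

*Proof.* (i) The end sequent contributes one label and one left formula. Each of the at most $N-1$ non-initial inferences contributes at most $3$.

(ii) We show that there are at most $\mathrm{wt}(s)$ traces at $s$. The obligations with $w_i\in T_s$ or $u_i\in T_s$ are counted by the last two summands of $\mathrm{wt}(s)$.

For any other $i\in P_s$, the trace is determined by the non-empty set $U_i\cap T_s$. Let $t$ be the member of this set that is introduced last on the branch from the end sequent to $i$. The labels of a sequent are $r$ and those introduced below it. Hence $U_i\cap T_s$ is the set of labels from $T_s$ in the premise of the unique inference introducing $t$. The set is thus determined by $t$, which leaves at most $|T_s|$ possibilities. ∎

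### 4.2 The Construction

For each $t\in T^L$ that is not a leaf, choose a child of maximal weight and call it *heavy*. The other children are *light*.

**Definition 7 (Plan).** Let $K\subseteq P_t$. A *plan for $(t,K)$* consists of a $t$-type $\lambda$ and a set $K_s\subseteq P_s$ for each child $s$ of $t$, subject to two conditions.

1. If $s$ is light, then $K_s$ is $s$-closed.
2. Let $K'$ be the set of all $i\in K$ that are not met by $\lambda$ at $t$ and belong to $K_s$ for no light child $s$. If $t$ is a leaf, then $K'=\emptyset$. Otherwise $K'=K_h$, where $h$ is the heavy child.

A child is *dormant* in the plan iff it is left-made and its trigger is not in $\lambda$.

A plan is determined by its type and by the sets assigned to the light children.

**Definition 8 (The Interpolant).** For $s\in T^L\setminus\{r\}$ put
$$\heartsuit_s\,\alpha:=\begin{cases}\langle c(s)\rangle\alpha&\text{if }s\in T^R\text{ and }s\text{ is left-made},\\ [c(s)]\alpha&\text{if }s\in T^R\text{ and }s\text{ is not left-made},\\ \alpha&\text{if }s\notin T^R.\end{cases}$$
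We define formulae $\theta_t(K)$, for $t\in T^L$ and $K\subseteq P_t$, by recursion from the leaves. The *formula of a plan* $(\lambda,(K_s)_s)$ for $(t,K)$ is the conjunction of

- all literals $\ell\in\lambda$ such that $t:\neg\ell$ occurs in $\Pi$ as a right formula, and
- all formulae $\heartsuit_s\,\theta_s(K_s)$, where $s$ is a non-dormant child of $t$.

Let $\theta_t(K)$ be the disjunction of the formulae of all plans for $(t,K)$. Finally, put $\chi_\Pi:=\theta_r(P)$.

**Remark 1.** If $t\notin T^R$, then $T_t\cap T^R=\emptyset$ by Lem. 1. In this case $\theta_t(K)$ and its disjuncts contain no literal and no modality, so each has the same truth value at all worlds.

**Example 1.** Let $a\longrightarrow bc\in S$, and consider the evident proof of $[a]p\to[b][c]p$. Its labels form a chain $r,s,t$, with $s$ and $t$ right-made. Its only obligation $i$ propagates $p$ from $r$ to $t$. No type meets $i$ at $r$ or $s$, so $i$ is handed down to $t$, where only the type $\{p\}$ meets it. Thus $\theta_t(\{i\})=p$ and $\chi_\Pi=[b][c]p$.

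### 4.3 Correctness and Size

**Lemma 3.** *The implication $\phi\to\chi_\Pi$ is valid.*

*Proof.* Fix an $(S,D)$-model. Let $\lambda_t(v)$ be the set of formulae in $F(t)$ that are true at the world $v$. For $i\in P_t$, a *violation of $i$ at $(t,v)$* is a map $f$ from $U_i\cap T_t$ to worlds such that:

- $f(t)=v$;
- $f(s)$ is a $c(s)$-successor of $f(s')$ whenever $s$ and its parent $s'$ are in the domain;
- for no $s$ in the domain does $\lambda_s(f(s))$ meet $i$ at $s$.

We make three observations.

(a) No obligation has a violation at $(r,v)$. A violation $f$ would be defined on the path of $i$, so $f(u_i)$ would be an $x_i$-successor of $f(w_i)$ by (1). But $[x_i]\alpha_i$ would be true at $f(w_i)$ and $\alpha_i$ false at $f(u_i)$.

(b) Suppose that $\lambda_t(v)$ does not meet $i\in P_t$ at $t$. Suppose also that, for each child $s\in U_i$ of $t$, there is a violation of $i$ at $(s,v')$ for some $c(s)$-successor $v'$ of $v$. These maps have disjoint domains, so they combine into a violation at $(t,v)$.

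(c) Whether $i$ has a violation at $(t,v)$ depends on $i$ only through its trace at $t$.

By (a), the lemma follows from the next claim, which we prove by induction on the height of $T_t$.

*Claim. Suppose that $v$ satisfies the seed of $t$, if there is one, and that no member of $K\subseteq P_t$ has a violation at $(t,v)$. Then $\theta_t(K)$ is true at $v$.*

The set $\lambda:=\lambda_t(v)$ is a $t$-type. For each child $s$, let $B_s$ be the set of all $i\in P_s$ that have no violation at $(s,v')$ for any $c(s)$-successor $v'$ of $v$. By (c), $B_s$ is $s$-closed. By (b), every $i\in K$ is met by $\lambda$ at $t$ or lies in some $B_s$. Hence $\lambda$ and the choice $K_s:=B_s$ for light $s$ determine a plan for $(t,K)$, in which $K_s\subseteq B_s$ for all children $s$.

We show that the formula of this plan is true at $v$. Its literals are true by the choice of $\lambda$, which settles the case of a leaf. Let $s$ be a non-dormant child. By the inductive hypothesis, $\theta_s(K_s)$ is true at every $c(s)$-successor of $v$ that satisfies the seed of $s$, if there is one.

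If $\heartsuit_s$ is a box, then $s$ has no seed and we are done. Otherwise $s$ is left-made or serial, because right-made labels lie in $T^R$. So such a successor exists, either because the trigger of $s$ is true at $v$ or because $c(s)\in D$. This proves $\heartsuit_s\theta_s(K_s)$ at $v$, directly if $\heartsuit_s$ is a diamond and by Rmk. 1 if $s\notin T^R$. ∎

**Lemma 4.** *The implication $\chi_\Pi\to\psi$ is valid.*

*Proof.* Suppose that $\chi_\Pi\land\neg\psi$ is true at a world $v$ of an $(S,D)$-model. Working down from the root, we choose:

- a set $E\subseteq T^L\cup T^R$ closed under parents;
- a world $f(t)$ for each $t\in E\cap T^R$;
- for each $t\in E\cap T^L$, a plan for $(t,K_t)$ with type $\lambda_t$. Here $K_r:=P$, and otherwise $K_t$ is the set assigned to $t$ by the plan of its parent.

The formula of the plan chosen at $t$ will be true at $f(t)$ if $t\in T^R$, and true everywhere if $t\notin T^R$.

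Put $r\in E$ and $f(r):=v$, and choose a plan whose formula is true at $v$. Now let $s\in T^L\cup T^R$ have parent $t\in E$. By Lem. 1, $t$ belongs to each of $T^L,T^R$ to which $s$ belongs.

- If $s$ is left-made, put $s\in E$ iff its trigger is in $\lambda_t$. If then $s\in T^R$, let $f(s)$ witness the conjunct $\langle c(s)\rangle\theta_s(K_s)$ at $f(t)$.
- If $s$ is right-made, put $s\in E$ iff its trigger is true at $f(t)$. In that case, let $f(s)$ witness the trigger.
- If $s$ is serial, put $s\in E$. If $s\in T^R$, let $f(s)$ be any $c(s)$-successor of $f(t)$.

If $s\in E\cap T^L$, then $s$ is not dormant. The conjunct $\heartsuit_s\theta_s(K_s)$ shows that $\theta_s(K_s)$ is true at $f(s)$, or everywhere if $s\notin T^R$. A true disjunct provides the plan at $s$. This completes the choice.

Next we show that for all $i\in P$:
$$\text{if }U_i\subseteq E\text{ and }[x_i]\alpha_i\in\lambda_{w_i},\text{ then }\alpha_i\in\lambda_{u_i}.\tag{3}$$
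Let $U_i\subseteq E$. We have $i\in K_r$. If $i\in K_t$ and $\lambda_t$ does not meet $i$ at $t$, then $i\in K_s\subseteq P_s$ for some child $s$, so $s\in U_i\subseteq E$. As the tree is finite, some $\lambda_t$ meets $i$ at $t$. This gives (3).

Call a sequent of $\Pi$ *alive* iff

- each of its labels in $T^L\cup T^R$ lies in $E$;
- $\alpha\in\lambda_t$ for each of its left formulae $t:\alpha$;
- $\alpha$ is true at $f(t)$ for each of its right formulae $t:\alpha$.

The end sequent is alive. Moreover, every non-initial inference with an alive conclusion has an alive premise. For $(\land)$ and $(\lor)$ this follows from Def. 5 on the left and from the semantics on the right. For $(\langle x\rangle)$ and $(d_x)$ it follows from the choice of $E$ and $f$, and from the fact that types contain seeds. For a left propagation it follows from (3). For a right propagation, the path lies in $E\cap T^R$, where $f$ preserves edges, so (1) applies.

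Hence some initial sequent is alive. It cannot contain $t:\bot$, nor complementary literals on the same side. So it contains a left literal $t:\ell$ and the right literal $t:\neg\ell$. Then $\ell$ is a conjunct of the formula of the plan at $t$. Both $\ell$ and $\neg\ell$ are therefore true at $f(t)$, a contradiction. ∎

**Lemma 5.** *For all $t\in T^L$ and $K\subseteq P_t$, we have $|\theta_t(K)|\le\mathrm{wt}(t)\cdot2^{\mathrm{wt}(t)}$.*

*Proof.* We argue by induction on the height of $T_t$. Put $e:=|F(t)|+\sum_{s\text{ light}}\mathrm{wt}(s)$. Let $H$ be the weight of the heavy child, with $H:=0$ for a leaf. Then $e+H\le\mathrm{wt}(t)-1$. By Lem. 2(ii), there are at most $2^e$ plans for $(t,K)$. If there are none, then $\theta_t(K)=\bot$ and the bound holds.

For every child $s$, the inductive hypothesis and $\mathrm{wt}(s)\le H$ give $|\theta_s(K_s)|+2\le2\,\mathrm{wt}(s)\,2^H$. The formula of a plan, together with one disjunction sign, therefore has size at most
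$$2+2|F(t)|+\sum_s\big(|\theta_s(K_s)|+2\big)\ \le\ 2^{H+1}\Big(1+|F(t)|+\sum_s\mathrm{wt}(s)\Big)\ \le\ 2^{H+1}\,\mathrm{wt}(t).$$
Multiplying by $2^e$ gives the claim. ∎

We can now prove the main result.

**Theorem 1.** *Let $S$ be any CFCST system, let $D\subseteq\Sigma$, and let $\Pi$ be a proof of $\phi\to\psi$ of length $N$ in $\mathsf{Km}(S,D)\mathsf L$. Then $\chi_\Pi$ is a Lyndon interpolant of $\phi\to\psi$ that respects characters. Its modal depth is less than $N$, and*
$$|\chi_\Pi|\le3N\cdot8^N.$$
*It can be computed in time $2^{O(N)}$ times a polynomial in the number of symbols of $\Pi$, paths included.*

*Proof.* The two implications are Lem. 3 and 4. If $\ell$ is a literal of $\chi_\Pi$, then $\ell$ occurs as a left formula and $\neg\ell$ as a right formula. Hence $\ell\in\mathrm{Lit}(\phi)\cap\mathrm{Lit}(\psi)$. Each modality has index $c(s)$ for some $s\in T^L\cap T^R$, so $\chi_\Pi$ respects characters by Lem. 1.

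The modal depth is at most the height of $T^L$, which is less than $N$. The size bound follows from Lem. 2(i) and Lem. 5. Traces and weights can be read off $\Pi$ in polynomial time, and each of the at most $2^e$ candidates for a plan can be checked in polynomial time. So the recurrence of Lem. 5 also bounds the running time, up to a polynomial factor. ∎

**Corollary 1.** *Every logic $\mathsf{Km}(S,D)$ has the Lyndon interpolation property, and it has the strong Lyndon interpolation property if $S$ is bridge-free. In both cases interpolants are computable from proofs in $\mathsf{Km}(S,D)\mathsf L$ in single-exponential time.*

*Proof.* Combine Thm. 1 with the completeness of the calculus. ∎

## 5 Lower Bounds

All bounds in this section concern Craig interpolants with arbitrary modalities, and they count distinct subformulae. They therefore apply to Lyndon interpolants and to size as well.

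### 5.1 Cut-Free Proofs

The formulae below are a variant of familiar examples requiring exponential interpolants (cf. [BCI25, CKW26]). What we need in addition is that they have cut-free proofs of linear length, and that one argument covers the entire class of logics.

**Theorem 2.** *For all $S$, $D$, and $n\ge2$, there is an implication with a proof of length $14n$ in $\mathsf{Km}(S,D)\mathsf L$ such that every Craig interpolant $\chi$ of it in $\mathsf{Km}(S,D)$ satisfies $\mathrm{sub}(\chi)\ge\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$.*

*Proof.* Fix $x\in\Sigma$. With $i$ ranging over $\{1,\dots,n\}$, put
$$\phi:=\bigwedge_i(\neg p_i\lor[x]q_i)\land\langle x\rangle\bigwedge_i(\neg q_i\lor p_i'),\qquad
\neg\psi:=\bigwedge_i(p_i\lor[x]q_i')\land[x]\bigvee_i(\neg q_i'\land\neg p_i').$$
Split the conjunctions at $r$, introduce a label $u$ for the diamond, and split the conjunction at $u$. Then propagate the last box to $u$ and split its disjunction. This takes $4n$ inferences.

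On the $i$-th branch, split $u:\neg q'_i\land\neg p'_i$ and then $r:p_i\lor[x]q'_i$. The second premise closes after one propagation. In the first, split $r:\neg p_i\lor[x]q_i$. One premise is initial, and the other closes after propagating $q_i$ and splitting $u:\neg q_i\lor p'_i$. This takes ten inferences for each $i$.

Let $M$ have worlds $w_A$ and $u_A$ for each $A\subseteq\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, and let all relations be universal. Then $M$ and its non-empty submodels are $(S,D)$-models. Let $p_i$ hold exactly at the $w_A$ with $i\in A$, and let $p'_i$ hold exactly at the $u_A$ with $i\in A$.

Given $A$, make $q_i$ true everywhere if $i\in A$ and nowhere otherwise. Then $\phi$ holds at $w_A$, so $\chi$ holds at $w_A$ in $M$. Now delete $u_A$, and make $q'_i$ true everywhere if $i\notin A$ and nowhere otherwise. Every remaining world falsifies some $p'_i$ with $i\in A$. Hence $\neg\psi$ holds at $w_A$, so $\chi$ fails at $w_A$ after the deletion.

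In $M$, mark one witnessing world for each true diamond subformula and each false box subformula of $\chi$. Deleting an unmarked world preserves the truth values of all subformulae at the remaining worlds. So every $u_A$ is marked. ∎

By Thm. 1 and 2, in every logic $\mathsf{Km}(S,D)$ the worst-case size of a smallest interpolant, over implications with a proof of length at most $N$, is $2^{\Theta(N)}$. This holds with or without sharing of subformulae.

### 5.2 Hilbert Proofs

The two remaining bounds use a theorem of Håstad [Hås86]. Consider circuits with $\land$- and $\lor$-gates of unbounded fan-in over the inputs and their negations. For each $c$ there is an $\epsilon>0$ such that, for all large $m$, any such circuit with at most $m^c$ gates that computes the parity of $m$ bits has depth at least $\epsilon\log m/\log\log m$. Logarithms are to base $2$.

**Lemma 6.** *The following holds for all large $m$. Take a model with at most $m^3$ worlds, which include $0,\dots,m-1$, and let $V(p)$ range over the sets $X\subseteq\{0,\dots,m-1\}$. If $\chi$ is true at $0$ exactly when $|X|$ is odd, then $\mathrm{sub}(\chi)\ge\log\log m$.*

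*Proof.* Use one gate for each pair of a subformula and a world, with diamonds as $\lor$-gates and boxes as $\land$-gates. The circuit computes parity and has depth at most $\mathrm{sub}(\chi)$. If $\mathrm{sub}(\chi)<\log\log m$, it has at most $m^4$ gates, contradicting Håstad's theorem. ∎

Both sides of our implications will count occurrences of $p$ modulo $2$ in a private variable, using
$$\mathrm{Step}_x(q):=\big((q\leftrightarrow p)\to[x]\neg q\big)\land\big(\neg(q\leftrightarrow p)\to[x]q\big).$$

The Hilbert system $\mathsf{HKm}(S)$ extends the usual system for multi-modal $\mathsf K$ with the schemes $\alpha\to[x]\langle\bar x\rangle\alpha$ and, for $x\longrightarrow\sigma\in S$, $\langle\sigma\rangle\alpha\to\langle x\rangle\alpha$. It is sound and complete for $\mathsf{Km}(S)$ [Lyo21, Sect. 2.1]. The next proof adapts to grammar logics the iterated induction formulae behind the first-order speed-up theorems of Orevkov and Statman [Ore79, Sta79].

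**Theorem 3.** *There are a finite CFCST system $S$ and implications $\phi_n\to\psi_n$ with the following properties.*

*(i) $\phi_n\to\psi_n$ has a proof in $\mathsf{HKm}(S)$ with $O(n)$ lines, containing $O(n)$ distinct subformulae in total.*

*(ii) For large $n$, every Craig interpolant $\chi$ of it satisfies $\mathrm{sub}(\chi)\ge\mathrm{tow}(n-2)$.*

*Proof.* The forward characters are $\mathsf{s,g,h,j,b,d,y}$. Let $S$ consist of the following productions and their converses, with $x$ ranging over all characters:
$$\mathsf g\longrightarrow\mathsf{sgd}\mid\mathsf{gj},\qquad
\mathsf j\longrightarrow\mathsf b\mid\mathsf{djj}\bar{\mathsf d},\qquad
\mathsf h\longrightarrow\mathsf{dh}\mid\bar{\mathsf d}\mathsf h\mid\bar{\mathsf b}\mathsf{hs},\qquad
\mathsf y\longrightarrow\varepsilon\mid x\mathsf y.$$
With $z$ a propositional variable, put
$$\begin{aligned}
\gamma&:=[\mathsf h]\langle\mathsf s\rangle\top\land(z\to[\mathsf g]\langle\mathsf b\rangle\top)\land[\mathsf{sg}]\langle\mathsf d\rangle\top\land[\mathsf{djj}]\langle\bar{\mathsf d}\rangle\top,\\
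G(q)&:=[\mathsf y]\big(\gamma\land(z\to\neg q)\land\mathrm{Step}_{\mathsf s}(q)\big),\\
A(\alpha)&:=\langle\mathsf g\rangle(\langle\mathsf h\rangle z\land[\mathsf{jh}]\alpha),\qquad
B(\beta):=[\mathsf g](\langle\mathsf h\rangle z\to[\mathsf{jh}]\beta).
\end{aligned}$$
Writing exponents for iteration, we define
$$\phi_n:=z\land G(q)\land A^n(q),\qquad\neg\psi_n:=G(q')\land B^n(\neg q').$$

(i) Put
$$J(\iota):=[\mathsf g](\langle\mathsf h\rangle\iota\to\langle\mathsf j\rangle\langle\mathsf h\rangle\iota),\qquad
\mathrm{Inv}(\iota,\alpha,\beta):=[\mathsf y]\big((z\to\iota)\land(\iota\to[\mathsf s]\iota)\land\neg(\iota\land\alpha\land\beta)\big).$$
We claim that the following formulae are valid, where $\iota,\alpha,\beta$ are treated as variables:
$$G(q)\land G(q')\to[\mathsf y]\gamma\land\mathrm{Inv}(q\leftrightarrow q',\,q,\,\neg q'),\tag{4}$$
$$[\mathsf y]\gamma\land\mathrm{Inv}(\iota,\alpha,\beta)\to\mathrm{Inv}(J(\iota),A(\alpha),B(\beta)),\tag{5}$$
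$$\mathrm{Inv}(\iota,\alpha,\beta)\to\neg(z\land\alpha\land\beta).\tag{6}$$
Formula (4) is immediate from the definitions, and (6) holds because $R_{\mathsf y}$ is reflexive.

For (5), observe that $R_{\mathsf y}$ is transitive and contains every $R_x$. The $\mathsf y$-successors of a world therefore form a set closed under all relations. We work in this set, on which $\gamma$ and the three conditions in $\mathrm{Inv}(\iota,\alpha,\beta)$ hold everywhere. We check the three new conditions at a world $v$.

- *$z\to J(\iota)$.* Suppose that $z$ holds at $v$, that $vR_{\mathsf g}oR_{\mathsf h}k$, and that $\iota$ holds at $k$. By $\gamma$ there are $k'$ and $o'$ with $kR_{\mathsf s}k'$ and $oR_{\mathsf b}o'$. Then $\iota$ holds at $k'$. We have $oR_{\mathsf j}o'$ by $\mathsf j\longrightarrow\mathsf b$, and $o'R_{\mathsf h}k'$ by $\mathsf h\longrightarrow\bar{\mathsf b}\mathsf{hs}$.

- *$J(\iota)\to[\mathsf s]J(\iota)$.* Suppose that $J(\iota)$ holds at $v$, that $vR_{\mathsf{sg}}o$, and that $\langle\mathsf h\rangle\iota$ holds at $o$. By $\gamma$ there is an $o_1$ with $oR_{\mathsf d}o_1$. Then $vR_{\mathsf g}o_1$ by $\mathsf g\longrightarrow\mathsf{sgd}$, and $\langle\mathsf h\rangle\iota$ holds at $o_1$ by $\mathsf h\longrightarrow\bar{\mathsf d}\mathsf h$. Using $J(\iota)$ twice, with $\mathsf g\longrightarrow\mathsf{gj}$ in between, we obtain an $o_2$ that satisfies $\langle\mathsf h\rangle\iota$ and $o_1R_{\mathsf{jj}}o_2$. By $\gamma$ at $o$, there is an $o_3$ with $o_2R_{\bar{\mathsf d}}o_3$. Then $oR_{\mathsf j}o_3$ by $\mathsf j\longrightarrow\mathsf{djj}\bar{\mathsf d}$, and $\langle\mathsf h\rangle\iota$ holds at $o_3$ by $\mathsf h\longrightarrow\mathsf{dh}$.

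- *$\neg(J(\iota)\land A(\alpha)\land B(\beta))$.* Suppose that all three conjuncts hold at $v$, and let $o$ witness $A(\alpha)$. Then $\langle\mathsf h\rangle z$, and hence $\langle\mathsf h\rangle\iota$, holds at $o$. By $J(\iota)$, some $R_{\mathsf{jh}}$-successor of $o$ satisfies $\iota$. It also satisfies $\alpha$ and $\beta$, which is impossible.

By completeness, (4)–(6) have fixed Hilbert proofs. Substitute $J^k(q\leftrightarrow q')$, $A^k(q)$, and $B^k(\neg q')$ for $\iota,\alpha,\beta$, in the proof of (5) for each $k<n$ and in the proof of (6) for $k=n$. Chaining the results with (4) proves $\phi_n\to\psi_n$ in $O(n)$ lines. The substituted formulae and their negations have $O(n)$ distinct subformulae altogether, and each line adds boundedly many.

(ii) Let $m:=\mathrm{tow}(n)$ and $l\oplus l':=\min(l+l',m)$. Take as worlds the numbers $0,\dots,m$ and the pairs $(k,l)$ with $0\le k<m$ and $0\le l\le m$. There are $(m+1)^2\le m^3$ worlds. Let $R_{\mathsf y}$ be universal. The other relations consist of the following edges, whenever both ends are worlds:
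$$\mathsf s:\ l\mapsto l\oplus1,\qquad\mathsf g:\ k\mapsto(k,l),\qquad\mathsf h:\ (k,l)\mapsto l,$$
$$\mathsf j:\ (k,l)\mapsto(k,l\oplus2^k),\qquad\mathsf b:\ (0,l)\mapsto(0,l\oplus1),\qquad\mathsf d:\ (k+1,l)\mapsto(k,l).$$
All productions are satisfied. For $\mathsf g\longrightarrow\mathsf{sgd}$ we use that $m$ has no $\mathsf g$-successor. For $\mathsf j\longrightarrow\mathsf{djj}\bar{\mathsf d}$ we use that $(l\oplus2^k)\oplus2^k=l\oplus2^{k+1}$. The others are immediate. With $z$ true only at $0$, the formula $\gamma$ holds everywhere.

Let $V(p)=X\subseteq\{0,\dots,m-1\}$. Make $q$ and $q'$ true at the number $l$ iff $|X\cap\{0,\dots,l-1\}|$ is odd. Then $G(q)$ and $G(q')$ hold. At a number $k<m$, both $A(\alpha)$ and $B(\alpha)$ hold iff $\alpha$ holds at $\min(2^k,m)$. So $\phi_n$ holds at $0$ if $|X|$ is odd, and $\neg\psi_n$ holds at $0$ if $|X|$ is even.

An interpolant $\chi$ has no variables other than $p$ and $z$, and it is true at $0$ exactly when $|X|$ is odd. By Lem. 6, $\mathrm{sub}(\chi)\ge\log\log m=\mathrm{tow}(n-2)$. ∎

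**Corollary 2.** *For this $S$ and large $n$, every proof of $\phi_n\to\psi_n$ in $\mathsf{Km}(S)\mathsf L$ has length at least $\mathrm{tow}(n-3)/5$.*

*Proof.* If the length is $N$, then Thm. 1 and 3 give $2^{5N}\ge3N\cdot8^N\ge\mathrm{tow}(n-2)$. ∎

### 5.3 The Size of the Implication

Our last result is an analogue, for a single propositional grammar logic, of Friedman's theorem for first-order logic [Fri76].

The halting computations of a Turing machine can be encoded as the intersection of two context-free languages, each computation beginning with its initial configuration [Har67]. Apply this to a machine with an undecidable halting problem. We obtain a finite alphabet $\Delta$ and context-free languages $L_1,L_2\subseteq\Delta^*$ for which it is undecidable, given $\tau\in\Delta^*$, whether $L_1\cap L_2\cap\tau\Delta^*\neq\emptyset$.

**Theorem 4.** *There is a finite CFCST system $S$ for which no computable function $g$ has the following property: every valid implication $\phi\to\psi$ of $\mathsf{Km}(S)$ has a Craig interpolant $\chi$ with $\mathrm{sub}(\chi)\le g(|\phi|+|\psi|)$.*

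*Proof.* Take grammars for $L_1$, $L_2$, and $\Delta^*$ with disjoint sets of non-terminals and with start symbols $x_1$, $x_2$, and $y$. Regard all their symbols as forward characters, and let $S$ consist of their productions and the converses of these. For $\tau\in\Delta^*$ put
$$C_\tau(q,q_1,q_2,\ell):=\neg q\land[y]\bigwedge_{a\in\Delta}\big(\langle a\rangle\top\land\mathrm{Step}_a(q)\big)\land[x_1]q_1\land[x_2]q_2\land[\tau][y](q_1\land q_2\to\ell).$$
Define $\phi_\tau:=C_\tau(q,q_1,q_2,q)$ and $\neg\psi_\tau:=C_\tau(q',q'_1,q'_2,\neg q')$.

Suppose that $L_1\cap L_2\cap\tau\Delta^*$ is non-empty, and let $\sigma$ be a shortest member, of length $m$. From a world satisfying $\phi_\tau\land\neg\psi_\tau$ there is a path reading $\sigma$. The variables $q$ and $q'$ agree all along it, yet $q\land\neg q'$ holds at its end. So $\phi_\tau\to\psi_\tau$ is valid. Let $\chi$ be a Craig interpolant, which has no variable other than $p$.

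Consider any graph $H$ with edges labelled by $\Delta$, where an $a$-edge may also be traversed backwards, reading $\bar a$. Let $H^S$ be the frame in which $R_x$ relates two vertices iff some walk from the first to the second reads a string in $L_S(x)$. This frame satisfies the converse condition because $S$ is closed under converses. It satisfies $S$ because walks can be concatenated.

Let $H$ have the vertices $0,\dots,m$ and, for each $a\in\Delta$, an $a$-edge from $l$ to $\min(l+1,m)$. Let $U$ be the tree of all finite walks in $H$ from $0$, with steps in either direction. Each walk is joined to its one-step extensions by an edge reading the character of the added step.

The map sending a walk to its endpoint preserves steps, and every step from that endpoint lifts to $U$. It is therefore a bounded morphism from $U^S$ to $H^S$ for all characters. Let $V(p)=X\subseteq\{0,\dots,m-1\}$ in $H^S$, and pull this valuation back to $U^S$. Then $\chi$ has the same truth value at the root of $U^S$ and at $0$.

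The nodes of $U$ reachable from the root by forward characters correspond bijectively to the strings $\rho\in\Delta^*$. Only these nodes matter for the truth of $\phi_\tau$ and $\neg\psi_\tau$ at the root, since forward characters derive only strings of forward characters. Make $q_i$ and $q'_i$ true at $\rho$ iff $\rho\in L_i$. Make $q$ and $q'$ true at $\rho$ iff $|X\cap\{0,\dots,|\rho|-1\}|$ is odd.

All members of $L_1\cap L_2\cap\tau\Delta^*$ have length at least $m$. Hence the root satisfies $\phi_\tau$ if $|X|$ is odd, and $\neg\psi_\tau$ if $|X|$ is even. By Lem. 6, applied to $H^S$, we have $\mathrm{sub}(\chi)\ge\log\log m$ whenever $m$ exceeds an absolute constant.

A computable $g$ would thus give a computable upper bound on $m$ in terms of $\tau$. Testing all strings up to that length would decide whether $L_1\cap L_2\cap\tau\Delta^*$ is non-empty, a contradiction. ∎

## 6 Conclusion and Future Work

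Building the interpolant along the tree of labels lowers the cost of Lyndon interpolation for context-free grammar logics with converse from a tower of exponentials to a single exponential in the length of a cut-free proof. The bound $2^{\Theta(N)}$ is tight for each logic in the class. For suitable finite grammars, the length of Hilbert proofs gives no elementary bound, and the size of the implication gives no computable one.

Several questions remain. The constant in the exponent lies between $1/14$ and $3$, and we have not tried to optimize it. Unlike [Lyo21, Lyo26], we verified the interpolant semantically. Proofs of $\phi\to\chi_\Pi$ and $\chi_\Pi\to\psi$ exist by completeness, but we have not bounded their length. It would also be useful to extend the construction to the calculi of [LK24], where number restrictions introduce equalities between labels.
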